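\documentclass{amsart}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{assump}[theor]{Assumption}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defi}[theor]{Definition}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Eblk}{\mathcal{E}_{\mathrm{blk}}}
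\newcommand{\hP}{\widehat{P}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.\,}}

\title{Local Denoising in Arbitrary Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok, and Mossel found how many sample points every ball of a
metric measure space must hold for noisy distances to be denoised to error $r$.
We show that this threshold is local, and that it needs neither a metric nor
any structure in the rest of the graph. For an arbitrary bounded mean matrix,
one estimator recovers each entry to error $O(r)$ as soon as its two endpoints
have that many approximate twins. The twins are unknown, may be
polylogarithmically few, and need to agree only on their strong links. The
threshold is optimal. For twins that agree on all links we also find the
polynomial-time threshold, which is optimal for dense graphs under the planted
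clique conjecture. The same method list-recovers a hidden community at the
classical thresholds, whatever graph is placed independently outside it.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{A local model for noisy pairwise data.}
In a latent-distance model, each of $n$ vertices has a hidden position $X_v$ in
a metric space. The pair $\{u,v\}$ is measured with probability $\s$, and the
measurement is a noisy version of $\rmp(\dd(X_u,X_v))$. Huang, Jiradilok, and
Mossel \cite{HJM26b} proved that small distances can be resolved to accuracy
$O(r)$ when
\begin{equation}\label{eq:hjm}
\s\,n\phi(r)\,r^2\gtrsim\log n,
\end{equation}
and that this condition is sharp. Their argument uses the triangle inequality,
a monotone link $\rmp$ that is bi-Lipschitz on a window $[0,r_\rmp]$, and a
lower bound $\phi(r)$ on the mass of \emph{every} ball of radius $r$. Yet
condition \eqref{eq:hjm} only counts vertices that resemble one another, and
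this count makes sense in any graph.

\step{Arbitrary mean matrices}
We let the measurement of $\{u,v\}$ have mean $P_{uv}$, where $P$ is any
symmetric matrix with entries in $[-1,1]$. Measurements are independent and
subgaussian, with unknown laws. The model has as many parameters as pairs, so
most entries of $P$ may be impossible to estimate.

\step{Twins}
A vertex $w$ is an \emph{$r$-twin} of $u$ if $|P_{uj}-P_{wj}|\le r$ for all
$j$. The \emph{local scale} $r_u$ is the smallest $r$ for which
\[
\s\cdot\#\{r\text{-twins of }u\}\cdot r^2\ge\log n .
\]

\step{Windows}
In \cite{HJM26b} the link may be irregular outside its window. The analogue
here is to disregard the values of weak links. Raise every entry of $P$ that
is below a level $\tau$ up to $\tau$, and let $r_u(\tau)\le r_u$ be the local
scale of $u$ in the new matrix. Twins at level $\tau$ share their links above
$\tau$, while below $\tau$ they may differ arbitrarily.

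If the twins of $v$ were revealed, averaging their edges to $u$ would estimate
$P_{uv}$ with error $O(r_v)$. They are not revealed, and in general they cannot
be found, because a difference in a few coordinates is lost in the noise. This
paper answers the following question.

\emph{Does the mere existence of twins of $u$ and $v$ allow $P_{uv}$ to be
denoised, when nothing is assumed about the means among the other vertices?}

\subsection*{Examples}
The following models show what a positive answer gives.

\step{Spaces without a lower mass bound}
Suppose that the sampling measure is $\epsilon\mu_0+(1-\epsilon)\mu_1$, where
$\mu_0$ gives mass $\gtrsim r^d$ to balls centered in its support and $\mu_1$
is arbitrary. For any Lipschitz kernel, points in the support of $\mu_0$ have
local scale $O\bigl((\log n/(\s\epsilon n))^{1/(d+2)}\bigr)$. For $\s=1$ this
tends to zero even if $\epsilon=n^{-0.99}$.

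\step{A geometric patch in an arbitrary network}
Suppose that only an unknown set of vertices follows a latent-distance model,
and that its links to the other vertices have unknown means at most
$\rmp(r_\rmp)$. The other vertices may be joined in any way, with no triangle
inequality. Nearby points of the patch are still twins at level $\rmp(r_\rmp)$.

\step{Block models}
In a block model with an arbitrary connectivity matrix, a vertex in a class of
size $k$ has $r_u\le\sqrt{\log n/(\s k)}$. This holds even if almost all other
classes are singletons.

\subsection*{Results}
Our main theorem says that the local count is all that is needed.

\begin{theor}[Informal statement of Theorem~\ref{thm:main}(a)]\label{thm:intro}
Fix a window width $\gamma\in(0,1]$. There is an estimator, using only the
observed graph, $\s$, and $\gamma$, such that for every $P$, with probability
at least $1-1/n$,
\[
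|\hP_{uv}-P_{uv}|\le
C\gamma^{-2}\bigl(r_u(P_{uv}-\gamma)+r_v(P_{uv}-\gamma)\bigr)
\qquad\text{for all }u,v.
\]
Here $C$ is universal. In particular, $\gamma=1$ gives error at most
$C(r_u+r_v)$.
\end{theor}

In the latent-distance model this recovers the clusters of \cite{HJM26b} under
\eqref{eq:hjm}, though not the running time obtained there. It also gives a
pointwise bound for an arbitrary sampling measure. See
Appendix~\ref{sec:distance}.

\step{From denoising to community extraction}
When the twins form a dense community, they can be recovered exactly.

\begin{theor}[Informal statement of Theorem~\ref{thm:community}]
\label{thm:intro-community}
Let $S$ be an unknown set of $k$ vertices. Pairs inside $S$ are edges with
probability $p$, and pairs leaving $S$ have unknown probabilities at most
$q<p$. The graph outside $S$ is arbitrary, but independent of these edges. If
\[
k(p-q)^2\ge Cp\log n,
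\]
one can output at most $10n/k$ sets, one of which is $S$ with high probability.
If also $k^2(p-q)^2\ge Cpn$, this can be done in polynomial time.
\end{theor}

A list of order $n/k$ is unavoidable, since the graph may consist of $n/k$
such communities. For $p\le2q\le1$ and $128\le k\le n/2$, the first condition
is necessary up to a constant even when the outside graph is
Erd\H{o}s--R\'enyi \cite{CX16}. For a planted clique the two conditions read
$k\ge C\log n$ and $k\ge C\sqrt n$, and the second is the classical bound of
\cite{AKS98}.

\subsection*{Efficiency.}
The estimator of Theorem~\ref{thm:intro} uses exhaustive search. Let $\bar r_u$
be the smallest $r\ge r_u$ for which
$\s\cdot\#\{r\text{-twins of }u\}^2\cdot r^2\ge n$.

\begin{theor}[Informal statement of Theorem~\ref{thm:main}(b)]
There is a polynomial-time estimator such that for every $P$, with probability
at least $1-1/n$, we have $|\hP_{uv}-P_{uv}|\le C(\bar r_u+\bar r_v)$ for all
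$u,v$.
\end{theor}

\subsection*{Information-theoretic and computational bounds.}
Appendix~\ref{sec:lower} contains three converses.
\begin{enumerate}
\item With $m$ exact twins per vertex, a maximal error of order
$\sqrt{\log n/(\s m)}$ is unavoidable. Moreover, the error $r_u+r_v$ is locally
minimax at every off-diagonal entry of every matrix with values in $[1/4,3/4]$,
among matrices whose local scales are at most three times as large.
\item Under the planted clique conjecture, for $\s=1$ and $m=n^\beta$ exact
twins with $1/2\le\beta<1$, the polynomial-time error $\sqrt n/m$ cannot be
improved by a power of $n$.
\item If the other edges may be chosen after looking at the edges of the twins,
then $o(\sqrt n)$ exact twins do not even allow a consistent estimate.
\end{enumerate}

\subsection*{Related work}
The closest work is \cite{HJM26b}, from which we take the observation model,
the threshold \eqref{eq:hjm}, the idea of a window, and the use of disjoint
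vertex blocks. It follows work on manifolds \cite{HJM24,FMR25,HJM26a}, where
additional geometry can give faster rates.

For latent kernels, mean-square guarantees are given in
\cite{Cha15,GLZ15,ZLZ17}. Feng \cite{Fen23} obtains uniform rates in nonlinear
factor models when the latent density is bounded below and an observable row
distance controls the latent distance. Agarwal, Dahleh, Shah, and Shen
\cite{ADSS26} obtain entrywise guarantees in a low-rank model under span and
signal-strength conditions. Theorem~\ref{thm:intro} has no condition on rank,
dimension, identification, or covering numbers. Its last step, in which a row
is replaced by a fitted average of other rows, is the synthetic control method
\cite{ADH10}.

Theorem~\ref{thm:intro-community} concerns the semirandom model of Feige and
Kilian \cite{FK01} with an oblivious adversary. Against an adversary who sees
the random edges, cliques of size $n^{1/2+\epsilon}$ can be found efficiently
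\cite{BKS23}. Without edge deletions, size $\sqrt n$ times a power of $\log n$
suffices \cite{BBKS24,GW25}. Steinhardt \cite{Ste17} proved that against such
an adversary recovery is impossible for $k=o(\sqrt n)$. Our adversary is
weaker, and our theorem shows that this barrier comes from adaptivity: an
arbitrary outside graph by itself costs only a constant factor.

\subsection*{Proof ideas}
Let $m\approx\log n/(\s r^2)$, and first disregard windows. One noisy row can
be averaged accurately over polynomially many prescribed $m$-sets of columns,
but not over all $m$-sets. We therefore build a list of at most $n$ column
averages, some mixture of which behaves like the unknown average over the twins
of $v$. We then fit an average of rows to the row of $u$ on this list. The
fitted average agrees with $u$ on the mixture as well, so its edges to $v$
estimate $P_{uv}$.

\subsubsection*{Ingredient 1: online selection}
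To build the list, we try to assign to each column an average of other columns,
so that the residuals are small on every $m\times m$ rectangle. If all columns
had twins, such an assignment would exist and could be searched for. Here most
columns may have none, and a largest assignable set of columns may miss the
twins of $v$ entirely.

Instead we read the columns one at a time, and accept a column if it has a
residual that barely raises a potential. The potential controls all accepted
columns, with or without twins. A column with twins brings fresh noise,
independent of the current potential, so it is likely to be accepted whatever
came before it. We use two known potentials: exponential weights, as in online
admission control \cite{AAP93}, and the spectral barrier of Batson, Spielman,
and Srivastava \cite{BSS12}, which was applied to random vectors in
\cite{SV13}.

\subsubsection*{Ingredient 2: coherent groups}
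With a window, twins can have very different averages over a set that mixes
their strong and weak links. We average only over sets that could themselves
be groups of twins. Where such a set of columns crosses a true group of rows,
the strong links are nearly constant in both directions, and this rules out
mixing.

\subsubsection*{Algorithm outline}
As in \cite{HJM26b}, two routes share one analysis. The \emph{Window Route} uses
coherent groups and exponential weights. The \emph{Spectral Route} uses convex
weights and the barrier. Both follow the scheme
\[
\text{candidate averages}\longrightarrow\text{online selection}
\longrightarrow\text{row fitting}\longrightarrow\text{choice of scale}.
\]

\subsection*{Open questions}
\begin{enumerate}
\item Does the polynomial-time bound hold for twins at a level $\tau$? We handle
windows efficiently only in the setting of Theorem~\ref{thm:intro-community}.
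\item Can the factor $\gamma^{-2}$ be removed from Theorem~\ref{thm:intro} when
$\gamma$ is a large multiple of the error?
\end{enumerate}

\section{Graph model and standing conventions}

\begin{defi}[Observation model]\label{def:model}
Let $|\V|=n$, let $\s\in(0,1]$ be known, and let $P\in[-1,1]^{\V\times\V}$ be
symmetric. For each unordered pair of distinct vertices we observe
$Z_{uv}=B_{uv}\widetilde Z_{uv}$, where $B_{uv}\sim\mathrm{Bernoulli}(\s)$ and
\[
\E\widetilde Z_{uv}=P_{uv},\qquad
\E e^{t(\widetilde Z_{uv}-P_{uv})}\le e^{t^2/2}\quad(t\in\R).
\]
All these variables are independent. Off the diagonal, set $Y:=Z/\s$ and
$E:=Y-P$. The \emph{Bernoulli model} is the case
$\widetilde Z_{uv}\sim\mathrm{Bernoulli}(P_{uv})$.
\end{defi}

Other bounds on the means and the noise reduce to these by rescaling. The
diagonal of $P$ is part of the model but is never observed.

\begin{defi}[Twins and local scales]
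Write $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. For $\tau\in[-2,1]$, put
\begin{gather*}
N_\tau(u,r):=\Bigl\{w\in\V:\max_{j\in\V}|P_{uj}\vee\tau-P_{wj}\vee\tau|\le r\Bigr\},\\
r_u(\tau):=\min\{r>0:\s|N_\tau(u,r)|r^2\ge\log n\}.
\end{gather*}
We omit $\tau$ when $\tau=-2$, and we set
$\bar r_u:=\min\{r\ge r_u:\s|N(u,r)|^2r^2\ge n\}$.
\end{defi}

The set $N_\tau(u,r)$ contains $u$ and grows with both $\tau$ and $r$. The
minima exist by right-continuity, and they are at least $n^{-1/2}$.

Throughout, $n$ exceeds a universal constant. Constants $C,C_1,C_2$, and those
in $O(\cdot)$, are universal unless stated otherwise. We write $Y_{I,D}$ for a
submatrix, and $Y_{u,D}$ and $Y_{I,v}$ for parts of a row and of a column.
Estimators may be randomized, and ties are broken by a fixed measurable rule.

\section{Basic events and concentration}

In this and the next three sections, fix $r\in(0,1]$ and an integer $m$ with
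\begin{equation}\label{eq:stat}
\s mr^2\ge\log n .
\end{equation}
In particular $m\ge\log n$. Set $\lambda:=(\log n)/r$. The polynomial-time
statements also assume
\begin{equation}\label{eq:spec}
\s m^2r^2\ge n .
\end{equation}
For $I\subseteq\V$, let $\cK(I)$ be the convex hull of the vectors $\one_A/m$
with $A\subseteq I$ and $|A|=m$. Every $a\in\cK(I)$ has $\|a\|_1=1$ and
$\|a\|_2^2\le\|a\|_\infty\le1/m$.

\begin{defi}[Noise vectors and the block event]
A \emph{noise vector} $\xi$ has independent centered coordinates with
$\E\xi_i^2\le2/\s$ and $\E e^{t\xi_i}\le e^{3t^2/\s}$ for $|t|\le\s$. For
disjoint $I,J\subseteq\V$, the \emph{block event} is
\[
\Eblk(I,J):=\Bigl\{\sum_{j\in B}\Bigl|\sum_{i\in A}E_{ij}\Bigr|\le10rm^2
\text{ for all }A\subseteq I,\ B\subseteq J\text{ with }|A|,|B|\le m\Bigr\}.
\]
\end{defi}

By convexity, on $\Eblk(I,J)$ we have
\begin{equation}\label{eq:blk}
\frac1m\sum_{j\in B}|a^\top E_{I,j}|\le10r,\qquad |a^\top E_{I,J}\,c|\le10r
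\end{equation}
for all $a\in\cK(I)$, all $c\in\cK(J)$, and all $m$-sets $B\subseteq J$.

\begin{lemma}[Concentration]\label{lem:conc}
The entries of $E$ on any set of distinct unordered pairs form a noise vector.
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\xi\in\R^I$ is a noise vector and $a\in\cK(I)$, then
$\E e^{\lambda|a^\top\xi|}\le2n^3$. Hence
$\Prob(|a^\top\xi|>10r)\le2n^{-7}$.
\item[(b)] If a noise vector $\xi$ has at most $N$ coordinates and $0<x\le1$,
then $\Prob(|\sum_i\xi_i|\ge Nx)\le2e^{-\s Nx^2/12}$.
\item[(c)] $\Prob(\Eblk(I,J))\ge1-n^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E Y_{uv}^2=\E\widetilde Z_{uv}^2/\s\le2/\s$. Let $x=t/\s\in[-1,1]$.
Since $e^y\le1+y+y^2$ for $y\le3/2$,
\[
\E e^{tY_{uv}}\le1+\s\bigl(e^{xP_{uv}+x^2/2}-1\bigr)
\le1+\s(xP_{uv}+3x^2)\le e^{tP_{uv}+3t^2/\s}.
\]
This proves the first claim. By \eqref{eq:stat}, $\lambda/m\le\s$ and
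$\lambda^2/(\s m)\le\log n$. Thus $\E e^{\pm\lambda a^\top\xi}\le n^3$, which
gives (a). Part (b) is the Chernoff bound with $t=\s x/6$.

For (c), fix $A$, $B$, and signs $(\sigma_j)_{j\in B}$. There are at most
$(n+1)^m(2n+1)^m\le n^{3m}$ choices. The sum
$\Sigma=\sum_{A\times B}\sigma_jE_{ij}$ satisfies
$\E e^{\lambda\Sigma/m}\le e^{3\lambda^2/\s}\le n^{3m}$, so
$\Prob(\Sigma>10rm^2)\le n^{-7m}$. A union bound gives failure probability at
most $n^{-4m}\le n^{-8}$.
\end{proof}

\section{Online selection}

Each of the next two lemmas has a deterministic part, valid for every input
sequence, and a probabilistic part that concerns one round only. For this
reason, columns without twins will do no harm.

\begin{lemma}[Selection by exponential weights]\label{lem:mw}
Let $\cR$ be a nonempty family of vectors $\one_A/m$ with $A\subseteq I$ and
$|A|=m$. In each of at most $n$ rounds $j$, we are shown a nonempty compact
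family $\cG_j$ of functions $\cR\to[0,\infty)$. There is an online rule that
either rejects round $j$, or accepts it and chooses $f_j\in\cG_j$, with the
following properties.
\begin{enumerate}
\item[(i)] For every $a\in\cR$ and every set $B$ of at least $m$ accepted
rounds, $\frac1{|B|}\sum_{j\in B}f_j(a)\le7r$.
\item[(ii)] Suppose that, conditionally on the earlier rounds, $\xi$ is a noise
vector and $\cG_j$ contains a function $f$ with $f(a)\le|a^\top\xi|$ for all
$a\in\cR$. Then round $j$ is accepted with conditional probability at least
$1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with weights $w(a)=1$ for $a\in\cR$. Accept round $j$ if some
$f_j\in\cG_j$ satisfies
\begin{equation}\label{eq:accept}
\sum_{a\in\cR}w(a)\,n^{-5}e^{\lambda f_j(a)}\le\frac1n\sum_{a\in\cR}w(a).
\end{equation}
In that case multiply each $w(a)$ by $1+n^{-5}e^{\lambda f_j(a)}$. A rejected
round changes nothing.

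The total weight grows by a factor of at most $1+1/n$ per round, so it never
exceeds $en^m\le n^{2m}$. All multipliers are at least one. Therefore
\[
\prod_{j\in B}n^{-5}e^{\lambda f_j(a)}\le n^{2m}\le n^{2|B|},
\]
and taking logarithms gives (i).

In (ii), the weights are determined by the earlier rounds. Replace $f_j(a)$ by
$|a^\top\xi|$ on the left of \eqref{eq:accept}. By Lemma~\ref{lem:conc}(a), the
resulting sum has conditional mean at most $2n^{-2}\sum_aw(a)$. By Markov's
inequality, the round is rejected with probability at most $2/n$.
\end{proof}

The matrix computation in the next proof is the upper barrier step of
\cite{BSS12}.

\begin{lemma}[Selection by a spectral barrier]\label{lem:barrier}
Assume \eqref{eq:spec}. Let $\cH\subseteq\R^I$ be a linear image of a nonempty
bounded polytope given by polynomially many inequalities. In each of at most
$n$ rounds $j$, we are shown a vector $y_j\in\R^I$. There is a polynomial-time
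online rule that either rejects round $j$, or accepts it and chooses
$h_j\in\cH$ together with a preimage, with the following properties.
\begin{enumerate}
\item[(i)] For every $a\in\cK(I)$ and every set $B$ of at least $m$ accepted
rounds, $\frac1{|B|}\sum_{j\in B}|a^\top(y_j-h_j)|\le6r$.
\item[(ii)] Suppose that, conditionally on the earlier rounds, $y_j=h+\xi$ with
$h\in\cH$ and $\xi$ a noise vector. Then round $j$ is accepted with conditional
probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta:=16/\s$. We maintain a matrix $G$ and a number $b$ with
\begin{equation}\label{eq:invariant}
G\prec b\,\Id,\qquad\tr(b\,\Id-G)^{-1}\le1/\delta,
\end{equation}
starting from $G=0$ and $b=n\delta$. In each round, put
\[
R:=((b+\delta)\Id-G)^{-1},\qquad
\Gamma:=\tr(b\,\Id-G)^{-1}-\tr R,\qquad U:=R+R^2/\Gamma .
\]
Minimize $e^\top Ue$ over $e\in y_j-\cH$, which is a convex quadratic program.
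If the minimizer $e=y_j-h_j$ has $e^\top Ue\le1$, accept, add $ee^\top$ to $G$,
and add $\delta$ to $b$.

\step{The invariant is preserved}
If $e^\top Ue\le1$, then $e^\top Re<1$, so $G+ee^\top\prec(b+\delta)\Id$. By
the Sherman--Morrison formula, the new trace equals
\[
\tr R+\frac{e^\top R^2e}{1-e^\top Re}\le\tr R+\Gamma=\tr(b\,\Id-G)^{-1}.
\]
Thus \eqref{eq:invariant} always holds, and at the end $G\prec(32n/\s)\Id$. By
Cauchy--Schwarz, the average in (i) is at most
$(a^\top Ga/m)^{1/2}\le(32n/(\s m^2))^{1/2}\le\sqrt{32}\,r$.

\step{Acceptance}
We have $\Gamma=\delta\tr[(b\,\Id-G)^{-1}R]\ge\delta\tr R^2$, so
$\tr U\le2/\delta=\s/8$. In (ii), the conditional mean of $\xi^\top U\xi$ is
therefore at most $1/4$. With probability at least $1/2$, the feasible point
$e=\xi$ has value at most $1/2$.

In the bit model, round $e$ to $O(\log n)$ binary places before it is tested
and stored. Since $U\preceq\Id$, the slack between $1/2$ and $1$, and between
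$\sqrt{32}$ and $6$, absorbs the rounding.
\end{proof}

\section{Coherent groups and candidate averages}

Fix disjoint blocks $I,D\subseteq\V$. From $Y_{I,D}$ alone, we construct
families $\cR\subseteq\cK(I)$ and $\cC\subseteq\cK(D)$ of averages on which
twins give nearly the same reading.

\begin{defi}[Coherent group]
Fix $\tau\in[-2,1]$. An $m$-set $U\subseteq D$ is \emph{coherent} if there are
$H\in[-3,3]^{I\times U}$ and $\alpha\in[0,3]^I$ such that
$|(H_{ij})_+-\alpha_i|\le r$ for all $i,j$, and
\[
\Bigl|\sum_{A\times B}(Y_{ij}-\tau-H_{ij})\Bigr|\le10rm^2
\qquad\text{for all }A\subseteq I\text{ with }|A|\le m,\ B\subseteq U.
\]
Coherent $m$-subsets of $I$ are defined by exchanging $I$ and $D$.
\end{defi}

\begin{defi}[The two routes]
We use one of the following settings.
\begin{itemize}
\item \emph{Window Route at level $\tau\in[-2,1]$.} The twins of $u$ are the
elements of $N_\tau(u,r)$. The families $\cR$ and $\cC$ consist of the vectors
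$\one_U/m$ for the coherent subsets $U$ of $I$ and of $D$, respectively. We set
$F(x):=\min\{(x-\tau)_+,3\}^2$.
\item \emph{Spectral Route.} We assume \eqref{eq:spec}. The twins of $u$ are the
elements of $N(u,r)$. We set $\cR:=\cK(I)$, $\cC:=\cK(D)$, and $F(x):=x$.
\end{itemize}
In both routes, put $\Theta(a,c):=F(a^\top Y_{I,D}\,c)$.
\end{defi}

The function $F$ is nondecreasing and $6$-Lipschitz. In the Window Route,
$F(x)=(x-\tau)_+^2$ for $x\le1$. In the next lemma and its application, a bar
denotes the mean of the coordinates of a vector.

\begin{lemma}[Crossing groups]\label{lem:cross}
Let $H,H'\in[-3,3]^{m\times m}$ and $\alpha,\beta\in[0,3]^m$ satisfy
\[
|(H_{ij})_+-\alpha_i|\le r,\qquad|(H'_{ij})_+-\beta_j|\le r,\qquad
\Bigl|\sum_{A\times B}(H_{ij}-H'_{ij})\Bigr|\le20rm^2
\]
for all $i,j$ and all $A,B\subseteq[m]$. If $z\in[-3,3]^m$ and
$\|z_+-\beta\|_\infty\le r$, then $|(\bar z)_+^2-\bar\beta^2|\le300r$.
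\end{lemma}

\begin{proof}
Let $A=\{i:\alpha_i>r\}$, $B=\{j:\beta_j>r\}$, and $\zeta=|B^c|/m$. We always
have $H_{ij}\le\alpha_i+r$, and $H_{ij}\ge\alpha_i-r$ when $i\in A$. The
analogous bounds hold for $H'$ and for $z$.

On $[m]\times B$, the sum of $H'$ is at least $m^2(\bar\beta-r)$ and the sum of
$H$ is at most $m^2(\bar\alpha+r)$. Hence $\bar\beta\le\bar\alpha+22r$. On
$A\times B^c$, the sum of $H$ is at least $m^2\zeta(\bar\alpha-r)$ and the sum
of $H'$ is at most $2rm^2$. Hence $\zeta\bar\alpha\le23r$. Together these give
$\zeta\bar\beta\le45r$.

For $j\notin B$ we have $z_j\ge-3\ge\beta_j-r-3$. Therefore
$\bar\beta-r-3\zeta\le\bar z\le\bar\beta+r$. The upper bound gives
$(\bar z)_+^2\le\bar\beta^2+7r$. The lower bound and the convexity of
$x\mapsto x_+^2$ give
\[
(\bar z)_+^2\ge\bar\beta^2-2\bar\beta(r+3\zeta)\ge\bar\beta^2-276r.\qedhere
\]
\end{proof}

\begin{prop}[Twins agree on all candidates]\label{prop:agree}
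In either route, let $S$ and $T$ be the sets of twins of $u$ and $v$. Let
$S_0\subseteq S\cap I$ and $T_0\subseteq T\cap D$ have size $m$, and put
$a^*=\one_{S_0}/m$ and $c^*=\one_{T_0}/m$. On $\Eblk(I,D)$ we have $a^*\in\cR$,
$c^*\in\cC$, and, with $C_1:=700$,
\begin{align}
|F(P_{i,D}\,c)-\Theta(a^*,c)|&\le C_1r&&(i\in S,\ c\in\cC),\label{eq:row}\\
|F(a^\top P_{I,j})-\Theta(a,c^*)|&\le C_1r&&(j\in T,\ a\in\cR),\label{eq:col}\\
|F(P_{uv})-\Theta(a^*,c^*)|&\le C_1r.\label{eq:corner}
\end{align}
\end{prop}

\begin{proof}
By \eqref{eq:blk}, $\Theta(a,c)$ is within $60r$ of $F(a^\top P_{I,D}\,c)$. In
the Spectral Route the claims follow at once, since two twins of one vertex
have rows within $2r$ of each other.

Consider the Window Route. The set $T_0$ is coherent, with $H_{ij}=P_{ij}-\tau$
and $\alpha_i=(P_{iv}-\tau)_+$. Likewise $S_0$ is coherent. Let
$c=\one_U/m\in\cC$ have witnesses $H,\alpha$. Restrict them to the rows $S_0$,
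and apply Lemma~\ref{lem:cross} with
\[
H'=P_{S_0,U}-\tau,\qquad\beta=(P_{u,U}-\tau)_+,\qquad z=P_{i,U}-\tau .
\]
The rectangle condition follows from coherence and $\Eblk(I,D)$. We obtain
$|F(P_{i,D}\,c)-\bar\beta^2|\le300r$ for every $i\in S$. The number
$a^{*\top}P_{I,D}\,c$ is an average of such values $P_{i,D}\,c$. As $F$ is
monotone, the same bound holds for $F(a^{*\top}P_{I,D}\,c)$. This proves
\eqref{eq:row}, and \eqref{eq:col} is symmetric.

Finally, $|P_{ij}\vee\tau-P_{uv}\vee\tau|\le2r$ on $S_0\times T_0$, so
$|F(P_{ij})-F(P_{uv})|\le12r$ there. Monotonicity again extends the bound to
the average, which gives \eqref{eq:corner}.
\end{proof}

\section{Five-block denoising at a fixed scale}

\begin{theor}[Fixed-scale denoising]\label{thm:scale}
In either route there is an estimator $\widehat F$ such that, with probability
at least $1-n^{-3}$,
\[
|\widehat F_{uv}-F(P_{uv})|\le C_2r
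\]
for all $u,v\in\V$ that each have at least $1000m$ twins. In the Spectral Route
it runs in polynomial time.
\end{theor}

\subsection*{The procedure}
Assign the vertices independently and uniformly to five blocks. Given $u$ and
$v$, possibly equal, let $I,D,J$ be the first three blocks that contain neither
of them. Form $\cR$ and $\cC$ from $Y_{I,D}$, and proceed as follows.
\begin{enumerate}
\item \emph{Selection.} Read the columns $y_j=Y_{I,j}$, $j\in J$, in order. In
the Window Route, apply Lemma~\ref{lem:mw}, where $\cG_j$ consists of the
functions
\[
f_{j,c}(a):=\tfrac16\bigl(|F(a^\top y_j)-\Theta(a,c)|-C_1r\bigr)_+,
\qquad c\in\cC.
\]
In the Spectral Route, apply Lemma~\ref{lem:barrier} with
\[
\cH:=\{Y_{I,D}\,c+z:\ c\in\cC,\ \|z\|_\infty\le12r\}.
\]
Either rule returns an accepted set $\cA\subseteq J$ and a vector $c_j\in\cC$
for each $j\in\cA$.
\item \emph{Row fitting.} Choose $\widehat a\in\cR$ to minimize
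$\max_{j\in\cA}|F(Y_{u,D}\,c_j)-\Theta(a,c_j)|$ over $a\in\cR$.
\item \emph{Output.} Set $\widehat F_{uv}:=F(\widehat a^\top Y_{I,v})$.
\end{enumerate}
If $\cR$, $\cC$, or $\cA$ is empty, output zero. In the Spectral Route the
second step is a linear program, so the procedure takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Fix $u,v$ whose twin sets $S,T$ have at least $1000m$ elements. By the Chernoff
bound, except with probability $10e^{-25m}$, every block contains at least
$100m$ elements of each of $S$ and $T$. Condition on such a partition, and fix
$a^*$ and $c^*$ as in Proposition~\ref{prop:agree}.

\step{Many twins of $v$ are accepted}
By Lemma~\ref{lem:conc}, except with probability $n^{-8}+2n^{-6}$, both
$\Eblk(I,D)$ and $\|E_{I,D}\,c^*\|_\infty\le10r$ hold. These events depend only
on $Y_{I,D}$. Fix a value of $Y_{I,D}$ for which they hold, and let
$j\in T\cap J$. Given the earlier columns, $E_{I,j}$ is a noise vector.

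In the Window Route, \eqref{eq:col} gives $f_{j,c^*}(a)\le|a^\top E_{I,j}|$ for
all $a\in\cR$. In the Spectral Route,
$\|P_{I,j}-Y_{I,D}\,c^*\|_\infty\le2r+10r$, so $P_{I,j}\in\cH$. In both cases
$j$ is accepted with conditional probability at least $1/2$. Thus $|T\cap\cA|$
stochastically dominates $\mathrm{Bin}(100m,1/2)$. Except with probability
$e^{-48m}$, there is an $m$-set $T_1\subseteq T\cap\cA$.

\step{The list represents $v$}
Work also on $\Eblk(I,J)$. For every $a\in\cR$,
\begin{equation}\label{eq:represent}
\begin{aligned}
\frac1m\sum_{j\in T_1}\Theta(a,c_j)
&=\frac1m\sum_{j\in T_1}F(a^\top y_j)+O(r)\\
&=\frac1m\sum_{j\in T_1}F(a^\top P_{I,j})+O(r)
=\Theta(a,c^*)+O(r).
\end{aligned}
\end{equation}
The three equalities use part (i) of the selection lemma, \eqref{eq:blk}, and
\eqref{eq:col}, in this order. Since \eqref{eq:represent} holds for all
$a\in\cR$ at once, it applies to the data-dependent vector $\widehat a$.

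\step{The fitted row represents $u$}
The vectors $c_j$ depend only on edges between $I$ and $D\cup J$, so they are
independent of $E_{u,D}$. Except with probability $2n^{-6}$, we have
$|E_{u,D}\,c_j|\le10r$ for all $j\in\cA$. By \eqref{eq:row} with $i=u$, the
fitting objective at $a^*$ is then $O(r)$. The same holds at the minimizer, so
\[
\Theta(\widehat a,c_j)=\Theta(a^*,c_j)+O(r)\qquad(j\in\cA).
\]
Average over $j\in T_1$, and apply \eqref{eq:represent} to both sides. With
\eqref{eq:corner}, this gives
\[
\Theta(\widehat a,c^*)=\Theta(a^*,c^*)+O(r)=F(P_{uv})+O(r).
\]

\step{Reading off the entry}
Every edge used to compute $\widehat a$ has an endpoint in $D\cup J$, so
$\widehat a$ is independent of $E_{I,v}$. Except with probability $2n^{-7}$, we
have $|\widehat a^\top E_{I,v}|\le10r$. By \eqref{eq:col} with $j=v$,
\[
\widehat F_{uv}=F(\widehat a^\top P_{I,v})+O(r)
=\Theta(\widehat a,c^*)+O(r)=F(P_{uv})+O(r).
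\]
The failure probabilities sum to at most $5n^{-6}$. A union bound over $u,v$
completes the proof.
\end{proof}

\section{Adapting to the level and the scale}

It remains to choose $\tau$ and $r$ from the data. For the scale we use
Lepski's method \cite{Lep90}, in the form of intersecting intervals
\cite{GN97}.

\begin{theor}\label{thm:main}
Consider the model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1]$ there is an estimator $\hP$ with values in
$[-1,1]$ such that, for every $P$, with probability at least $1-1/n$,
\[
|\hP_{uv}\vee t-P_{uv}\vee t|
\le C\gamma^{-2}\bigl(r_u(t-\gamma)+r_v(t-\gamma)\bigr)
\qquad(u,v\in\V,\ t\in[-1,1]).
\]
When $P_{uv}\ge t$, the same bound holds for $|\hP_{uv}-P_{uv}|$.
\item[(b)] There is a polynomial-time estimator such that, for every $P$, with
probability at least $1-1/n$,
\[
|\hP_{uv}-P_{uv}|\le C(\bar r_u+\bar r_v)\qquad(u,v\in\V).
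\]
\end{enumerate}
\end{theor}

\begin{proof}
We start with (a). We may assume $\gamma\ge n^{-1/2}$, since otherwise the
bound is trivial. For $0\le k\le\lceil\log_2n\rceil$, put
\[
\epsilon_k:=2^{-k},\qquad m_k:=\lceil\log n/(\s\epsilon_k^2)\rceil,\qquad
w_k:=16C_2\gamma^{-2}\epsilon_k .
\]
Run the Window Route with $(r,m)=(\epsilon_k,m_k)$ at each level
$\tau=1,\,1-\gamma/4,\,1-2\gamma/4,\dots$ in $[-2,1]$. There are
$O(\sqrt n\log n)$ runs. With probability at least $1-1/n$, the conclusion of
Theorem~\ref{thm:scale} holds for all of them. We work on this event.

\step{The estimator}
Fix $u,v$. For each $k$, scan the levels downward, and stop at the first $\tau$
with $\widehat F_{uv}\ge\gamma^2/4$. Let $x_k$ be the projection of
$\tau+\min\{\widehat F_{uv}^{1/2},\gamma\}$ onto $[-1,1]$. If the scan does not
stop, let $x_k=-1$. Starting from $[-1,1]$, intersect successively with the
intervals $[x_k-w_k,x_k+w_k]$ for $k=0,1,\dots$. Define $\hP_{uv}$ as the left
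endpoint of the last nonempty intersection.

\step{Valid scales}
Fix $t$, and let $R:=2000\max\{r_u(t-\gamma),r_v(t-\gamma)\}$. If $R>1$ there
is nothing to prove. Otherwise let $k^*$ be the largest index with
$\epsilon_{k^*}\ge R$. Since $R>1/n$, we have $\epsilon_{k^*}<2R$. For
$k\le k^*$ and $\tau\ge t-\gamma$,
\[
|N_\tau(u,\epsilon_k)|\ge\frac{\log n}{\s\,r_u(t-\gamma)^2}\ge1000m_k,
\]
and likewise for $v$. Each of these runs therefore satisfies
\begin{equation}\label{eq:valid}
|\widehat F_{uv}-(P_{uv}-\tau)_+^2|\le C_2\epsilon_k .
\end{equation}

\step{The scan}
We claim that, for $k\le k^*$,
\begin{equation}\label{eq:scan}
|x_k-P_{uv}|\le w_k\ \text{ if }P_{uv}\ge t,\qquad
x_k\le t+w_k\ \text{ if }P_{uv}<t .
\end{equation}
This is trivial if $w_k\ge2$, so assume $C_2\epsilon_k<\gamma^2/8$. Suppose
that the scan stops at a level $\tau\ge(P_{uv}\vee t)-\gamma$. Then
\eqref{eq:valid} applies and shows that $0<P_{uv}-\tau\le\gamma$. Dividing
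\eqref{eq:valid} by $\widehat F_{uv}^{1/2}+P_{uv}-\tau\ge\gamma/2$ gives
$|x_k-P_{uv}|\le2C_2\epsilon_k/\gamma\le w_k$.

If $P_{uv}\ge t$, the scan does stop at such a level. Indeed, some level has
$3\gamma/4<P_{uv}-\tau\le\gamma$, and there \eqref{eq:valid} gives
$\widehat F_{uv}\ge\gamma^2/4$. If $P_{uv}<t$ and the scan does not stop at
such a level, then $x_k\le t$ by construction. This proves \eqref{eq:scan}.

\step{The intersection}
If $P_{uv}\ge t$, all intervals up to index $k^*$ contain $P_{uv}$. Hence
$\hP_{uv}$ lies in the interval with index $k^*$, and its error is at most
$2w_{k^*}$. Now let $P_{uv}<t$. If the intersection is still nonempty at index
$k^*$, then $\hP_{uv}\le t+2w_{k^*}$. If not, $\hP_{uv}$ equals $-1$ or
$x_k-w_k$ for some $k<k^*$, so $\hP_{uv}\le t$. As
$w_{k^*}\le32C_2\gamma^{-2}R$, part (a) follows.

\step{Polynomial time}
For (b), run the Spectral Route with $r=\epsilon_k$ and
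\[
m_k:=\bigl\lceil\max\{\log n/(\s\epsilon_k^2),\sqrt{n/\s}/\epsilon_k\}\bigr\rceil .
\]
Let $x_k=\widehat F_{uv}$ and $w_k=C_2\epsilon_k$. If
$\epsilon_k\ge2000\max\{\bar r_u,\bar r_v\}$, both vertices have at least
$1000m_k$ twins, so $|x_k-P_{uv}|\le w_k$. The same intersection rule completes
the proof.
\end{proof}

\section{Extracting a community from an arbitrary graph}

\begin{theor}\label{thm:community}
Let $k$ and $0\le q<p\le1$ be known, and let $S\subseteq\V$ be an unknown
$k$-set. Consider a random graph in which the edges meeting $S$ are mutually
independent, and independent of the graph induced on $\V\setminus S$. Each pair
inside $S$ is an edge with probability $p$, and each pair leaving $S$ with
probability at most $q$. If $k(p-q)^2\ge Cp\log n$, there is an algorithm that
outputs at most $10n/k$ sets, among which is $S$ with probability at least
$1-1/n$. If also $k^2(p-q)^2\ge Cpn$, there is such an algorithm that runs in
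polynomial time.
\end{theor}

Put $\s:=p$ and $\Delta:=(p-q)/p$, and let $Y$ be the adjacency matrix divided
by $p$. On pairs meeting $S$, the matrix $Y$ follows
Definition~\ref{def:model}, with $P_{ij}=1$ inside $S$ and
$0\le P_{ij}\le1-\Delta$ on pairs leaving $S$. Let $E=Y-P$ on these pairs, and
$E=0$ elsewhere, including the diagonal. The two hypotheses become
\begin{equation}\label{eq:community}
\s k\Delta^2\ge C\log n,\qquad\s k^2\Delta^2\ge Cn .
\end{equation}
For $g\in[0,1]^\V$, write $g(A)=\sum_{i\in A}g_i$. Call $g$ an \emph{anchor} if
$g(S)\ge0.48k$ and $g(\V\setminus S)\le0.03k$. The next two lemmas assume the
first condition in \eqref{eq:community}, with $C$ large. Their procedures take
polynomial time when the second condition also holds.

\begin{lemma}[Selection produces anchors]\label{lem:anchors}
One can compute at most $n$ indexed vectors $g_j\in[0,1]^\V$ such that, with
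probability at least $1-n^{-2}$, at least $k/10$ of them are anchors.
\end{lemma}

\begin{proof}
Split $\V$ into $I$ and $J$ by fair coins. Since $k\ge C\log n$, we have
$0.49k\le|S\cap I|\le0.51k$ except with probability $n^{-3}$. Take
$m=\lceil k/5\rceil$ and $r=\Delta/2000$. The two conditions in
\eqref{eq:community} then imply \eqref{eq:stat} and \eqref{eq:spec},
respectively. Let
\[
\cH:=\{h\in\R^I:\ 0\le h\le1-\Delta+\Delta g
\text{ for some }g\in[0,1]^I\text{ with }g(I)\le0.51k\}.
\]
For $j\in S\cap J$ we have $P_{I,j}\in\cH$, with $g=\one_{S\cap I}$.

Read the columns $y_j=Y_{I,j}$ for $j\in J$. In the polynomial-time case use
Lemma~\ref{lem:barrier}. Otherwise use Lemma~\ref{lem:mw}, with all $m$-subsets
of $I$ and with $\cG_j=\{a\mapsto|a^\top(y_j-h)|:h\in\cH\}$. Each accepted $j$
comes with $h_j\in\cH$ and a witness $g_j$, which we extend by zero to $\V$.

For $j\in S\cap J$, the noise $E_{I,j}$ is independent of the earlier columns.
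So each such $j$ is accepted with conditional probability at least $1/2$.
Except with probability $n^{-3}$, the set $B$ of accepted members of $S$ has
size at least $m$. Work also on $\Eblk(S\cap I,S\cap J)$. An average over
$(S\cap I)\times B$ is the mean of the averages over its $m\times m$
subrectangles. Hence the average of $(h_j)_i$ over this rectangle is at least
$1-10r-7r$, and the average of $(g_j)_i$ is at least $1-17r/\Delta\ge0.99$.

By Markov's inequality, at least half of the indices $j\in B$ satisfy
$g_j(S)\ge0.98|S\cap I|\ge0.48k$. Since $g_j(\V)\le0.51k$, these vectors are
anchors.
\end{proof}

\begin{lemma}[Exact refinement]\label{lem:refine}
There is a procedure that takes the graph and $g\in[0,1]^\V$ and returns at
most one set. With probability at least $1-n^{-2}$, it returns $S$ for every
anchor $g$.
\end{lemma}

\begin{proof}
\step{Exhaustive search}
Return any $k$-set $A$ with $g(A)\ge0.48k$ such that, for every partition of
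$A$ into two nonempty parts, the average of $Y$ across the parts exceeds
$1-\Delta/2$.

The set $S$ has at most $n^t$ partitions with smaller part of size $t$, and
each has at least $tk/2$ crossing pairs. Next let $g$ be an anchor, and let
$A\ne S$ be a $k$-set with $g(A)\ge0.48k$. Then $|A\cap S|\ge0.45k$. There are
at most $n^{2t}$ sets $A$ of size $k$ with this overlap and with
$|A\setminus S|=t$. For each, the partition $(A\cap S,A\setminus S)$ has at
least $0.45tk$ crossing pairs, all of mean at most $1-\Delta$.

By Lemma~\ref{lem:conc}(b), each of these averages is within less than
$\Delta/2$ of its mean, except with probability $2e^{-\s tk\Delta^2/120}$. By a
union bound, with the required probability $S$ is the only set that qualifies.

\step{A semidefinite program}
For polynomial time we add constraints to the usual relaxation of a community
indicator; see \cite{HWX16}. Let $\beta=\Delta k/20$. Let $Q_{ij}=Y_{ij}-1$ for
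$i\ne j$, and $Q_{ii}=0$. Find $X\succeq0$, indexed by $\{0\}\cup\V$, with
$X_{00}=1$ and $X_{0i}=X_{ii}=:x_i$, such that for all $i,j\in\V$,
\begin{gather*}
0\le X_{ij}\le x_i,\qquad\sum_{l\in\V}x_l=k,\qquad
\sum_{l\in\V}g_lX_{il}\ge0.48kx_i,\\
\sum_{l\in\V}Q_{il}X_{il}\ge-\beta x_i,\qquad
(Q_{ij}X_{ij})_{i,j\in\V}\preceq\beta\operatorname{diag}(x).
\end{gather*}
If there is a solution, return $\{i:x_i>1/2\}$.

We use a bound of Bandeira and van Handel
\cite[Corollary 3.12 and Remark 3.13]{BvH16}. Suppose that a symmetric
$n\times n$ matrix has independent centered entries bounded by $\sigma_*$, with
variances summing to at most $\sigma^2$ in each row. Then its operator norm is
$O(\sigma+\sigma_*\sqrt{\log n})$ with probability at least $1-n^{-3}$. For $E$
we may take $\sigma^2=2n/\s$ and $\sigma_*=1/\s$, and we have $\s n\ge\log n$.
Together with Lemma~\ref{lem:conc}(b) and \eqref{eq:community}, this shows that
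with probability at least $1-n^{-2}$,
\[
\|E\|_{\mathrm{op}}\le\beta,\qquad
\max_{i\in\V}\Bigl|\sum_{j\in S}E_{ij}\Bigr|\le\beta .
\]
On this event, the rank-one matrix built from $(1,\one_S)$ is feasible for
every anchor.

\step{Uniqueness}
Let $X$ be feasible for an anchor, with Gram vectors $z_0$ and $(z_i)_{i\in\V}$.
Put $O=\V\setminus S$ and
\[
t:=\sum_{i\in O}x_i=\sum_{i\in O}\|z_i\|^2=\sum_{j\in S}(1-x_j)
=\sum_{j\in S}\|z_0-z_j\|^2 .
\]
The last two constraints give $\sum_{O\times\V}Q_{ij}X_{ij}\ge-\beta t$ and
$\sum_{O\times O}Q_{ij}X_{ij}\le\beta t$. The constraint involving $g$ gives
$\sum_{j\in S}X_{ij}\ge0.45kx_i$ for each $i$. Also,
\[
\sum_{O\times S}E_{ij}X_{ij}
=\sum_{i\in O}x_i\sum_{j\in S}E_{ij}
-\sum_{O\times S}E_{ij}\langle z_i,z_0-z_j\rangle\le2\beta t .
\]
Since $Q_{ij}\le E_{ij}-\Delta$ on $O\times S$, we obtain
\[
-2\beta t\le\sum_{O\times S}Q_{ij}X_{ij}\le2\beta t-0.45\Delta kt .
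\]
As $4\beta=0.2\Delta k$, this forces $t=0$. Hence $x=\one_S$.

To solve the program, relax every constraint except $X\succeq0$ by $n^{-10}$.
Since $|Q_{ij}|\le n$, the relaxed feasible set contains a ball of inverse
polynomial radius, so the ellipsoid method finds a point in it. The same
computation gives $\Delta kt=O(n^{-8})$ for $t=\sum_{i\in O}x_i$, and
thresholding at $1/2$ still returns $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:community}]
Apply Lemma~\ref{lem:refine} to each vector from Lemma~\ref{lem:anchors}, and
output the sets that are returned at least $k/10$ times. There are at most
$10n/k$ of them. With probability at least $1-2n^{-2}$, one of them is $S$.
\end{proof}

\appendix

\section{Lower bounds}\label{sec:lower}

All statements in this section concern the Bernoulli model.

\subsection{The statistical scale}

\begin{prop}
Fix any estimator $\hP$.
\begin{enumerate}
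\item[(a)] Let $1\le m\le n/4$. There is a matrix $P$, each row of which occurs
at least $m$ times, such that with probability $1-o(1)$,
\[
\max_{u,v}|\hP_{uv}-P_{uv}|\ge\tfrac1{10}\min\bigl\{1,\sqrt{\log n/(\s m)}\bigr\}.
\]
\item[(b)] Let $P$ have entries in $[1/4,3/4]$, let $u\ne v$, and put
$\kappa=\min\{1,r_u\vee r_v\}/100$. There is a matrix $P'$, entrywise within
$\kappa$ of $P$ and with $r_w(P')\le3r_w(P)$ for all $w$, under which
$\Prob(|\hP_{uv}-P'_{uv}|\ge\kappa)\ge1/5$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $P$ have entries in $[1/4,3/4]$, let $S\subseteq\V$, and let
$\kappa\le1/10$. Let $\sigma$ vanish on $S$ and have independent uniform signs
elsewhere. Put $P^\sigma=P+\kappa(\one_S\sigma^\top+\sigma\one_S^\top)$. The
pairs $(\sigma_j,Z_{S,j})$, $j\notin S$, are independent, and the other edges
do not depend on $\sigma$. The two conditional laws of $Z_{S,j}$ have
Kullback--Leibler divergence at most $40\s|S|\kappa^2$. By the
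Bretagnolle--Huber inequality \cite[Theorem 2.2]{Tsy09}, every guess of
$\sigma_j$ is wrong with probability at least
\[
\eta:=\tfrac14\exp(-40\s|S|\kappa^2).
\]
For $i\in S$, an estimate of $P^\sigma_{ij}$ with error less than $\kappa$
determines $\sigma_j$.

For (a), take $P\equiv1/2$, take $|S|=m$, and let $\kappa$ be the stated bound.
Then $\eta\ge n^{-0.4}/4$. All signs are guessed correctly with probability at
most $(1-\eta)^{3n/4}=o(1)$. With probability $1-o(1)$ each sign occurs at
least $n/4$ times, and then each row of $P^\sigma$ occurs at least $m$ times.

For (b), assume $r_u\ge r_v$ and take $S=\{u\}$, so that $\eta>0.24$. Sup-norm
distances between rows grow by at most $2\kappa$. Thus $r_w(P^\sigma)\le3r_w$
whenever $r_w\ge\kappa$. If $r_w<\kappa$, then $w\ne u$ and
$|N(w,r_w)|\ge10^4\log n$. Except with probability $n^{-2}$, at least a quarter
of these twins have the same sign as $w$. Their distance from $w$ is unchanged,
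so $r_w(P^\sigma)\le2r_w$. In both parts, averaging over $\sigma$ gives a fixed
matrix with the stated properties.
\end{proof}

\subsection{The polynomial-time scale}

\begin{assump}[Planted clique conjecture]\label{ass:pc}
Fix $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes
$G(n,1/2)$ from the same graph with a clique planted on
$\lfloor n^{1/2-\delta}\rfloor$ uniformly random vertices, with error
probabilities summing to at most $3/4$, for infinitely many $n$.
\end{assump}

\begin{prop}
Let $\s=1$, and fix $\beta\in[1/2,1)$ and $\epsilon>0$. Under
Assumption~\ref{ass:pc}, no polynomial-time estimator has the following
property for all large $n$ and all $P$: with probability at least $2/3$, its
error is at most $n^{1/2-\beta-\epsilon}$ at every pair $u,v$ whose rows each
occur at least $n^\beta$ times.
\end{prop}

\begin{proof}
We combine the Gaussian transformation of Ma and Wu \cite{MW15} with a rotation
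of the kind used by Brennan and Bresler \cite{BB20}. We may assume
$\epsilon<1-\beta$. Let $n$ be a power of two, let the clique size be
$k=\lfloor n^{1/2-\epsilon/4}\rfloor$, and let $\ell$ be the least power of two
exceeding $n^{\beta-1/2+\epsilon/2}$. Split the vertices into two halves, and
each half into groups of size $\ell$. Since $k\ell=o(n)$, a given clique vertex
is alone in its group with probability $1-o(1)$. So with probability $1-o(1)$,
each half has at least $k/4$ groups containing exactly one clique vertex.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and put $\theta=1/\log n$. Let $f_1$ be the density of $N(\theta,1)$
conditioned to be at most $1/(2\theta)$. For large $n$ we have
$f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. In the adjacency matrix
between the two halves, replace each entry $b$ by an independent sample from
$f_b$. A fair bit becomes $N(0,1)$. A clique edge becomes $N(\theta,1)$, up to
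total variation $n^{-\omega(1)}$.

Let $H$ be block diagonal, with an orthogonal $\ell\times\ell$ Hadamard matrix
on each group. Multiply by $H$ on the left and by $H^\top$ on the right. The
noise remains independent standard Gaussian. The mean becomes
$(\theta/\ell)xy^\top$, where $x$ and $y$ take values $\pm1$ on every singly
occupied group. Place an edge at each positive entry, and fill in the two
halves by fair coins. Polynomial numerical precision changes the law of the
result by $o(1)$.

Without a clique, this graph has $P\equiv1/2$. With a clique, up to total
variation $o(1)$, it has $P_{ij}=\Phi(\theta x_iy_j/\ell)$ between the halves
and $P_{ij}=1/2$ within them. Vertices in the same half with the same
coordinate value have equal rows. Hence there are $u,v$ whose rows each occur
at least $k\ell/8\ge n^\beta$ times, and for which
\[
|P_{uv}-1/2|\ge\theta/(4\ell)>2n^{1/2-\beta-\epsilon}.
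\]
Declare a clique if $|\hP_{ij}-1/2|>n^{1/2-\beta-\epsilon}$ for some $i,j$. The
error probabilities of this test sum to at most $2/3+o(1)$, which contradicts
Assumption~\ref{ass:pc}.
\end{proof}

\subsection{Independence is needed}
Let $\s=1$, and let $S$ be a set of $m$ vertices with identical rows. Suppose
that the graph outside $S$ is independent of the edges meeting $S$.
Conditioning on it, Theorem~\ref{thm:main} gives error $O(\sqrt{\log n/m})$
inside $S$. The next argument, which adapts the simulation idea of
\cite{Ste17}, shows that this fails without independence.

\begin{prop}
Let $\s=1$ and $3\le m=o(\sqrt n)$. Let $u\ne v$ lie in an unknown set $S$ of
$m$ vertices with identical rows. Suppose that the edges meeting $S$ follow the
Bernoulli model, and that an adversary who sees $S$, $P$, and these edges
chooses the others. For every estimator there is such an instance with
$\Prob(|\hP_{uv}-P_{uv}|\ge1/4)\ge1/5$ for large $n$.
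\end{prop}

\begin{proof}
We define a law $\mathbb Q$ for all pairs other than $\{u,v\}$. Choose disjoint
uniformly random sets $S_+,S_-\subseteq\V\setminus\{u,v\}$ of size $m-2$, and
let $O$ consist of the remaining vertices other than $u,v$. Independently for
$j\in O$, draw $\alpha_j^+$ uniformly from $\{1/4,3/4\}$, and let
$w_j=(Z_{uj},Z_{vj})$ be two independent $\mathrm{Bernoulli}(\alpha_j^+)$ bits.
Let $\alpha_j^-$ be a conditionally independent copy of $\alpha_j^+$ given
$w_j$. The other edges are conditionally independent. Their probabilities are
$\alpha_j^\pm$ between $S_\pm$ and $j$; $3/4$ inside $S_+\cup\{u,v\}$ and
between $S_+$ and $S_-$; $1/4$ inside $S_-\cup\{u,v\}$; and zero inside $O$.

First take $S=S_-\cup\{u,v\}$, with common row equal to $1/4$ on $S$, to $3/4$
on $S_+$, and to $\alpha_j^-$ at $j\in O$. The adversary samples $\alpha_j^+$
given $w_j$ and fills in the other edges. This produces $\mathbb Q$ exactly,
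with $P_{uv}=1/4$.

Next take $S=S_+\cup\{u,v\}$, with common row equal to $3/4$ on $S$ and to
independent uniform values $\alpha_j^+$ at all $j\notin S$. The adversary builds
$S_-$ in $m-2$ steps. In each step it draws a pair $w$ of independent
$\mathrm{Bernoulli}(1/4)$ bits, and picks a uniformly random unused $j\notin S$
with label $(\alpha_j^+,w_j)=(3/4,w)$.

Consider one step applied to $N\ge n/2$ independent labels, where the requested
label has probability $\pi\ge1/32$. Compare the chosen index and the remaining
labels with a uniform index and independent labels. The density ratio is
$N\pi/(K+1)$, where $K$ counts the remaining labels of the requested type.
Under the reference law $K\sim\mathrm{Bin}(N-1,\pi)$. So the total variation
distance, including the event that no index is available, is
\[
\E\Bigl(1-\frac{N\pi}{K+1}\Bigr)_+\le\frac{\E|K+1-N\pi|}{N\pi}=O(n^{-1/2}).
\]
The adversary then samples the $\alpha_j^-$ and fills in the other edges. This
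produces $\mathbb Q$ up to total variation $O(m/\sqrt n)$, with $P_{uv}=3/4$.

In both cases $Z_{uv}$ is independent of the other edges. The two graph laws
are therefore within total variation $1/2+o(1)$. In one of the two cases, the
estimator errs by at least $1/4$ with probability at least $1/4-o(1)$.
\end{proof}

\section{From local denoising to distance estimation}\label{sec:distance}

Let the points $X_v$ be independent samples from a separable metric probability
space $(M,\dd,\mu)$. Let $P_{uv}=W(X_u,X_v)$ for a symmetric measurable kernel
$W:M^2\to[-1,1]$. Put
\[
r(x):=\inf\{r>0:\s n\,\mu(B(x,r))\,r^2\ge\log n\}.
\]

\begin{cor}[Arbitrary sampling measures]\label{cor:kernel}
Fix $\gamma\in(0,1]$, $t\in[-1,1]$, and $L\ge1$. Call $x\in M$ \emph{regular} if
\[
|W(x,y)\vee(t-\gamma)-W(x',y)\vee(t-\gamma)|\le L\,\dd(x,x')
\qquad(x',y\in M).
\]
With probability at least $1-2/n$, the estimator of Theorem~\ref{thm:main}(a)
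satisfies
\[
|\hP_{uv}\vee t-W(X_u,X_v)\vee t|\le CL\gamma^{-2}\bigl(r(X_u)+r(X_v)\bigr)
\]
whenever $X_u$ and $X_v$ are regular.
\end{cor}

\begin{proof}
Condition on $X_u=x$, with $x$ regular, and put $h=2r(x)$. If $h>1/10$, every
bound involving $u$ is trivial. Otherwise
$n\mu(B(x,h))\ge\log n/(\s h^2)\ge100\log n$. By the Chernoff bound, except
with probability $n^{-12}$, this ball contains at least $\log n/(2\s h^2)$
sample points. They all belong to $N_{t-\gamma}(u,Lh)$, so
$r_u(t-\gamma)\le2Lh$. Take a union bound over $u$, and apply
Theorem~\ref{thm:main} conditionally on the positions.
\end{proof}

\begin{cor}[Distances and clusters]
Let $W=\rmp\circ\dd$, where $\rmp:[0,\infty)\to[-1,1]$ is non-increasing and
\[
\ell|a-b|\le|\rmp(a)-\rmp(b)|\le L|a-b|\qquad(a,b\in[0,r_\rmp]).
\]
Suppose that $\ell,L,r_\rmp>0$ are known, and let $c,C$ depend only on them.
With probability at least $1-2/n$, the following hold.
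\begin{enumerate}
\item[(a)] If $\rmp$ is known, one can estimate $\min\{\dd(X_u,X_v),r_\rmp/2\}$
with error at most $C(r(X_u)+r(X_v))$ for all $u,v$.
\item[(b)] Suppose that a given $r\le c$ satisfies
$\s n\mu(B(x,r))r^2\ge\log n$ for all $x$ in the support of $\mu$. Without
knowing $\rmp$, one can output sets $U_v$ with
\[
\{u:\dd(X_u,X_v)\le r\}\subseteq U_v\subseteq\{u:\dd(X_u,X_v)\le Cr\}
\qquad(v\in\V).
\]
\end{enumerate}
\end{cor}

\begin{proof}
Take $\gamma=\min\{1,\ell r_\rmp/2\}$ and $t=\rmp(r_\rmp/2)$. The estimator does
not depend on $t$. Since $t-\gamma\ge\rmp(r_\rmp)$, the function
$\rmp\vee(t-\gamma)$ is $L$-Lipschitz on $[0,\infty)$, so every point is
regular. By Corollary~\ref{cor:kernel}, $\hP_{uv}\vee t$ estimates
$\rmp(\min\{\dd(X_u,X_v),r_\rmp/2\})$ with error $C(r(X_u)+r(X_v))$. Projecting
onto $[t,\rmp(0)]$ and inverting $\rmp$ proves (a).

In (b), all these errors are at most $\epsilon:=2Cr$. Define
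\[
U_v:=\{u:\hP_{uv}\ge\hP_{vv}-Lr-2\epsilon\},
\]
and choose $c$ so that $Lr+4\epsilon<\ell r_\rmp/2\le\rmp(0)-t$. Then
$|\hP_{vv}-\rmp(0)|\le\epsilon$. If $\dd(X_u,X_v)\le r$, then
$\hP_{uv}\ge\rmp(0)-Lr-\epsilon$, so $u\in U_v$. Conversely, $u\in U_v$ implies
$\ell\min\{\dd(X_u,X_v),r_\rmp/2\}\le Lr+4\epsilon$, and hence
$\dd(X_u,X_v)\le(Lr+4\epsilon)/\ell$.
\end{proof}

\begin{thebibliography}{HJM26b}

\bibitem[AAP93]{AAP93}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
Throughput-competitive on-line routing. In \emph{FOCS}, 1993.

\bibitem[ADH10]{ADH10}
A.~Abadie, A.~Diamond, and J.~Hainmueller.
Synthetic control methods for comparative case studies: estimating the effect
of California's tobacco control program.
\emph{J. Amer. Statist. Assoc.}, 105, 2010.

\bibitem[ADSS26]{ADSS26}
A.~Agarwal, M.~Dahleh, D.~Shah, and D.~Shen.
Synthetic nearest neighbors: extending synthetic controls for matrix completion
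with missing not at random data. arXiv:2609.13586, 2026.

\bibitem[AKS98]{AKS98}
N.~Alon, M.~Krivelevich, and B.~Sudakov.
Finding a large hidden clique in a random graph.
\emph{Random Structures Algorithms}, 13, 1998.

\bibitem[BB20]{BB20}
M.~Brennan and G.~Bresler.
Reducibility and statistical-computational gaps from secret leakage.
In \emph{COLT}, 2020. arXiv:2005.08099.

\bibitem[BBKS24]{BBKS24}
J.~B{\l}asiok, R.-D.~Buhai, P.~K.~Kothari, and D.~Steurer.
Semirandom planted clique and the restricted isometry property.
In \emph{FOCS}, 2024.

\bibitem[BKS23]{BKS23}
R.-D.~Buhai, P.~K.~Kothari, and D.~Steurer.
Algorithms approaching the threshold for semi-random planted clique.
In \emph{STOC}, 2023.

\bibitem[BSS12]{BSS12}
J.~Batson, D.~A.~Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[BvH16]{BvH16}
A.~S.~Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent
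entries. \emph{Ann. Probab.}, 44, 2016.

\bibitem[Cha15]{Cha15}
S.~Chatterjee.
Matrix estimation by universal singular value thresholding.
\emph{Ann. Statist.}, 43, 2015.

\bibitem[CX16]{CX16}
Y.~Chen and J.~Xu.
Statistical-computational tradeoffs in planted problems and submatrix
localization with a growing number of clusters and submatrices.
\emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Fen23]{Fen23}
Y.~Feng.
Optimal estimation of large-dimensional nonlinear factor models.
arXiv:2311.07243, 2023; revised 2026.

\bibitem[FK01]{FK01}
U.~Feige and J.~Kilian.
Heuristics for semirandom graph problems.
\emph{J. Comput. System Sci.}, 63, 2001.

\bibitem[FMR25]{FMR25}
C.~Fefferman, J.~Marty, and K.~Ren.
Reconstruction of manifold distances from noisy observations. Preprint, 2025.

\bibitem[GLZ15]{GLZ15}
C.~Gao, Y.~Lu, and H.~H.~Zhou.
Rate-optimal graphon estimation. \emph{Ann. Statist.}, 43, 2015.

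\bibitem[GN97]{GN97}
A.~Goldenshluger and A.~Nemirovski.
On spatially adaptive estimation of nonparametric regression.
\emph{Math. Methods Statist.}, 6, 1997.

\bibitem[GW25]{GW25}
V.~Guruswami and H.-P.~Wang.
Semirandom planted clique via 1-norm isometry property. In \emph{IPCO}, 2025.

\bibitem[HJM24]{HJM24}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Reconstructing the geometry of random geometric graphs. In \emph{COLT}, 2024.

\bibitem[HJM26a]{HJM26a}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

\bibitem[HJM26b]{HJM26b}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

\bibitem[HWX16]{HWX16}
B.~Hajek, Y.~Wu, and J.~Xu.
Semidefinite programs for exact recovery of a hidden community.
In \emph{COLT}, 2016.

\bibitem[Lep90]{Lep90}
O.~V.~Lepski.
On a problem of adaptive estimation in Gaussian white noise.
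\emph{Theory Probab. Appl.}, 35, 1990.

\bibitem[MW15]{MW15}
Z.~Ma and Y.~Wu.
Computational barriers in minimax submatrix detection.
\emph{Ann. Statist.}, 43, 2015.

\bibitem[Ste17]{Ste17}
J.~Steinhardt.
Does robustness imply tractability? A lower bound for planted clique in the
semi-random model. arXiv:1704.05120, 2017.

\bibitem[SV13]{SV13}
N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\varepsilon$ moments.
\emph{Ann. Probab.}, 41, 2013.

\bibitem[Tsy09]{Tsy09}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[ZLZ17]{ZLZ17}
Y.~Zhang, E.~Levina, and J.~Zhu.
Estimating network edge probabilities by neighbourhood smoothing.
\emph{Biometrika}, 104, 2017.

\end{thebibliography}

\end{document}
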